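# How Much Compounding Error Can a Tractable Imitation Learner Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based imitation learning fits a policy by comparing its $H$-step rollouts with demonstrations. The rollout loss is nonconvex and is often replaced by a surrogate. We determine exactly how much any tractable surrogate must lose. For known control-affine dynamics and a convex policy class with nonexpansive closed loops, the rollout loss can be minimized within a factor $H$ on arbitrary data, and every smaller factor is NP-hard. Behavior cloning can lose a factor of order $H^2$. The optimal factor is attained by a rollout method that does not backpropagate through time. For the maximum trajectory discrepancy, the threshold is $1+\sqrt{H-1}$ in root mean square and $2H-1$ in mean, and in the latter case a one-step loss is already optimal. We obtain the exact thresholds for every horizon and every Lipschitz constant.

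## I. Introduction

Behavior cloning (BC) fits a policy one step at a time, and its errors accumulate when the policy is executed [2]. If the closed loop is $L$-Lipschitz, a one-step error can be amplified by $\sum_{j<H}L^j$ over $H$ steps [3], [4]. A learner that knows the dynamics can instead minimize the error of its own rollouts. Balim, Hu, Zhang and Li [1] point out the computational cost of doing so and propose Predictive Imitation Learning (PIL). This surrogate replaces rollouts by multi-step predictors and penalizes their inconsistency with the dynamics. Their proposal raises a question: *how much of the benefit of rollouts can any tractable surrogate retain?*

The closest work on the algorithmic side is by Tobenkin, Manchester and Megretski [5]. They introduced a convex Lagrangian relaxation of the rollout loss, and proved that it bounds the loss from above and vanishes when a model fits the data exactly. They do not bound its ratio to the optimum when no model fits. Training on rollouts without differentiating through them is also an established idea. It appears in pseudolinear regression [6], Data as Demonstrator [3] and the pushforward trick [7]. The guarantee in [6] assumes a correct model, as does the analysis of gradient descent in [8], while [3] compares with the best one-step loss on an aggregated dataset. Statistical comparisons of one-step and multi-step training for linear systems appear in [9].

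Computational limits on error amplification have been studied for autoregressive sequence models. Rohatgi et al. [10] rule out factors $2^{\log^{1-\Omega(1)}H}$ under a cryptographic assumption. Jiang et al. [11] obtain a factor of order $\sqrt H$ for proper learners, together with a hardness result at fixed horizon. These results compare distributions of token sequences and do not cover the distance between trajectories of a control system. For the rollout loss, we know of no earlier determination of the approximation threshold, even up to constants.

*Contribution:* We find the best factor achievable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$, for three costs.

| Cost | Exact threshold | At $L=1$ |
|---|---|---|
| Rollout loss | $\sum_{j=0}^{H-1}L^{2j}$ | $H$ |
| Maximum discrepancy, root mean square | $1+\big(\sum_{j=1}^{H-1}L^{2j}\big)^{1/2}$ | $1+\sqrt{H-1}$ |
| Maximum discrepancy, mean | $1+2\sum_{j=1}^{H-1}L^{j}$ | $2H-1$ |

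The upper bounds hold for nonlinear systems, arbitrary experts and arbitrary measurement noise. The lower bounds already hold for linear systems. We also show that the PIL objective with a large consistency weight is NP-hard to approximate, and that the exponent of $H$ is optimal even for unstructured linear feedback.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. Throughout, $H\ge2$, $L>0$ and $S_T=\sum_{j=1}^{T-1}L^{2j}$.

## II. Problem Setup and Preliminaries

Consider known dynamics and a policy class
$$x_{t+1}=f(x_t,u_t)=f_0(x_t)+g(x_t)u_t,\qquad \pi_\theta(x)=\pi_0(x)+\Phi(x)\theta .$$
All functions are continuous, and $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$. The data are finitely many windows of measured states $y_0,\dots,y_H$ and inputs $v_0,\dots,v_{H-1}$. We write $\hat{\mathbb E}$ for the average over windows and assume nothing about how they were generated.

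To treat state and input errors together, let $z=(x,u)$ and
$$F_\theta(z)=\big(f(x,\pi_\theta(x)),\,\pi_\theta(x)\big),\qquad \bar z_\tau=(y_\tau,v_{\tau-1}),\qquad v_{-1}=0.$$
Note that $F_\theta(z)$ is affine in $\theta$. Given weights $Q,R\succeq0$, put $\langle z,z'\rangle=x^\top Qx'+u^\top Ru'$ and $|z|^2=\langle z,z\rangle$. The rollout of $\pi_\theta$ and its error are
$$z_0^\theta=\bar z_0,\qquad z^\theta_\tau=F_\theta(z^\theta_{\tau-1}),\qquad e^\theta_\tau=z^\theta_\tau-\bar z_\tau .$$
We study the costs
$$J(\theta)=\hat{\mathbb E}\sum_{\tau=1}^H|e_\tau^\theta|^2,\qquad D_p(\theta)=\hat{\mathbb E}\max_{\tau\le H}|e^\theta_\tau|^p\quad(p=1,2).$$
Up to normalization, $J$ is the rollout loss of [1]. For $Q=I$ and $R=0$, $D_1$ is the maximum trajectory discrepancy of [1], measured against the recorded data with noise-free execution.

For $C\in\{J,D_1,D_2\}$, let $C^\star=\min_\Theta C$. The learner must return a policy in the class, and it achieves factor $\kappa$ if that policy has cost at most $\kappa C^\star$. The thresholds will be
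$$\kappa_J=1+S_H,\qquad \kappa_{D_2}=\big(1+\sqrt{S_H}\big)^2,\qquad \kappa_{D_1}=1+2\sum_{j=1}^{H-1}L^j .$$

## III. Proposed Solution

For each cost $C$ we define a search direction $\gamma_C(\theta)\in\mathbb R^d$.

### A. Behavior Cloning

For $D_1$ we use the convex one-step loss
$$U(\theta)=\hat{\mathbb E}\max_{T\le H}\sum_{\tau=1}^T L^{T-\tau}\,|F_\theta(\bar z_{\tau-1})-\bar z_\tau| ,$$
and let $\gamma_{D_1}(\theta)$ be a subgradient of $U$. For $L=1$, this is BC with an unsquared loss on the input and the next state.

### B. Multiplying the Residuals of PIL

Fix a window and arbitrary predictions $z=(z_1,\dots,z_H)$, with $z_0=\bar z_0$. PIL is built from a prediction error and a consistency error,
$$\epsilon_\tau=z_\tau-\bar z_\tau,\qquad w_\tau=z_\tau-F_\theta(z_{\tau-1}),$$
and minimizes a weighted sum of their squares. We use their inner product:
$$\mathcal L(\theta,z)=\sum_{\tau=1}^H\Big(|\epsilon_\tau|^2-2c_\tau\langle\epsilon_\tau,w_\tau\rangle\Big),\qquad c_\tau=\sum_{j=0}^{H-\tau}L^{2j}. \tag{1}$$
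This is the Lagrangian of [5, Eq. (15)] with time-dependent multipliers. For $D_2$ we use one Lagrangian for each $1\le T\le H$:
$$\mathcal L_T(\theta,z)=|\epsilon_T|^2-2\sum_{\tau=1}^Tc_{T,\tau}\langle\epsilon_\tau,w_\tau\rangle , \tag{2}$$
where $c_{T,T}=1$ and $c_{T,\tau}=(1+S_T^{-1/2})L^{2(T-\tau)}$ for $\tau<T$. Both (1) and (2) are affine in $\theta$.

### C. Implementation

The relaxation in [5] maximizes over $z$, which may be expensive for nonlinear systems. We only need to freeze $z$ at the current rollout. Let $\gamma_J(\theta)$ be the gradient of $\theta'\mapsto\hat{\mathbb E}\,\mathcal L(\theta',z^\theta)$. In terms of the rollout states $x_\tau$ and inputs $u_\tau$,
$$\gamma_J(\theta)=2\,\hat{\mathbb E}\sum_{\tau=1}^Hc_\tau\,\Phi(x_{\tau-1})^\top\Big[g(x_{\tau-1})^\top Q(x_\tau-y_\tau)+R(u_{\tau-1}-v_{\tau-1})\Big].$$
For $L=1$ the weights are $c_\tau=H-\tau+1$. Define $\gamma_{D_2}$ in the same way from $\mathcal L_T$, choosing in each window a time $T\ge1$ that maximizes $|e^\theta_T|$. The update is
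$$\theta_{i+1}=\operatorname{Proj}_\Theta\big(\theta_i-\eta\,\gamma_C(\theta_i)\big). \tag{3}$$
It takes one forward pass per window and no derivative with respect to the state.

## IV. Performance Guarantees

**Assumption 1.** For all $\theta\in\Theta$ and all $z,z'$, we have $|F_\theta(z)-F_\theta(z')|\le L|z-z'|$.

For $f=Ax+Bu$ and $\pi=Kx$, this is the convex constraint $(A+BK)^\top Q(A+BK)+K^\top RK\preceq L^2Q$.

**Theorem 1 (achievable factors).** *Under Assumption 1, for each $C\in\{J,D_1,D_2\}$,*
$$C(\theta)+\gamma_C(\theta)^\top(\theta'-\theta)\le\kappa_C\,C(\theta')\qquad\text{for all }\theta,\theta'\in\Theta. \tag{4}$$
*Let $\Delta$ be the diameter of $\Theta$, and let $\bar\gamma$ bound $\|\gamma_C\|$ on $\Theta$. Then:*

*(a) Every fixed point of (3) satisfies $C(\theta)\le\kappa_CC^\star$.*

*(b) From any starting point in $\Theta$, with $\eta=\Delta/(\bar\gamma\sqrt k)$,*
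$$\frac1k\sum_{i=1}^kC(\theta_i)\le\kappa_CC^\star+\frac{\bar\gamma\Delta}{\sqrt k}.$$

*(c) If $\Theta$ contains a ball of radius $r$ and has a separation oracle, the ellipsoid method with cuts $\gamma_C$ finds $\theta\in\Theta$ with $C(\theta)\le\kappa_CC^\star+\beta$ in $O\big(d^2\log(2+\Delta/r+\bar\gamma\Delta/\beta)\big)$ steps.*

*Proof Sketch.* For $J$ and $D_2$, the Lipschitz bound makes the products $\langle\epsilon_\tau,w_\tau\rangle$ telescope. This bounds the Lagrangians at $\theta'$ by $\kappa_CC(\theta')$ for all predictions, and taking $z=z^\theta$ gives (4). For $D_1$ the triangle inequality suffices. Inequality (4) then replaces convexity in the usual convergence proofs. Appendix A has the details.

For linear systems with rational data and a rational polytope $\Theta$, taken in its affine hull, part (c) runs in time polynomial in the input length and $\log(1/\beta)$ [13]. The proof also gives three further facts.

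- The convex function $\Psi=\hat{\mathbb E}\sup_z\mathcal L(\cdot,z)$ satisfies $J\le\Psi\le\kappa_JJ$ on $\Theta$.
- For $J$ and $D_2$, only the comparator $\theta'$ has to be $L$-Lipschitz. The iterates may be unstable.
- If each step uses one fresh i.i.d. window and $\bar\gamma$ bounds the single-window directions, part (b) holds in expectation for the population cost.

We now show that none of the three factors can be improved.

**Theorem 2 (matching hardness).** *Fix $H\ge2$, $L>0$, $C\in\{J,D_1,D_2\}$ and $1\le\kappa<\kappa_C$. There is a constant $c>0$ for which it is NP-hard to distinguish $C^\star\le c$ from $C^\star>\kappa c$. This holds for the plant $x_{t+1}=u_t$, weights $Q=I$ and $R=0$, and policies $K(\theta)x$, where $\Theta$ is a polytope, $K$ is affine, and $\|K(\theta)\|\le L$ on $\Theta$.*

*Proof Sketch.* We construct two policies with a convex combination whose cost is nearly $\kappa_C$ times the same combination of their costs. We then couple many copies through a Label Cover instance. A satisfying labeling places every copy at an endpoint. If no labeling is good, almost every copy is forced close to the costly combination. See Appendix B.

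Theorem 2 applies to every surrogate, and in particular to PIL. For $R=0$ and consistency weight $P=\lambda Q$, the PIL objective is
$$V(\theta,G)=\hat{\mathbb E}\sum_{\tau=1}^H\big(|\epsilon_\tau|^2+\lambda|w_\tau|^2\big),$$
where the predicted state at step $\tau$ is $G_\tau y_0$.

**Corollary 1 (complexity of PIL).** *Consider linear systems, policies and predictors under Assumption 1, and let $\Gamma=\sum_{j=0}^{H-1}L^j$. A global minimizer of $V$ achieves factor $1+\Gamma^2/\lambda$ for $J$. Minimizing $V$ within any factor $1\le\alpha<\kappa_J/(1+\Gamma^2/\lambda)$ is NP-hard.*

The proof is in Appendix B. For $L=1$ and $\lambda=H^2$, the optimum of PIL is within a factor $2$ of the best rollout loss, but approximating that optimum within a factor below $H/2$ is NP-hard.

Theorem 2 encodes a hard problem in the policy class. The next result shows that the growth in $H$ persists when the only constraint on the gain is Assumption 1.

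**Theorem 3 (unstructured feedback).** *Let $f=Ax+Bu$, $Q=I$, $R=0$, and let the class consist of all gains with $\|A+BK\|\le1$. With $H$ part of the input, minimizing $J$ within a factor $H^{1-\beta}$ is NP-hard for every fixed $\beta\in(0,1)$, even for a single window.*

*Proof Sketch.* We choose a plant for which the norm constraint lets $K$ read only a few coordinates. During an initial phase, the plant tests whether $K$ encodes a satisfying assignment of a formula. A failed test remains in the state until time $H$, whereas a satisfying assignment incurs a cost independent of $H$. See Appendix C.

## V. Examples

Two noise-free examples separate (3) from the usual baselines. Both have $L=1$, $Q=I$, $R=0$ and one window.

### A. Behavior Cloning Loses a Factor of Order $H^2$

Let $\rho=1-1/H$ and consider the state $(p,s)$ with
$$p_{t+1}=\rho p_t+u_t,\qquad s_{t+1}=s_t/2,\qquad (p_0,s_0)=(0,H2^H).$$
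The values $s_0,\dots,s_H$ are at least $H$ apart. Hence some $(1/H)$-Lipschitz function $\psi$ has $\psi(s_t)=1$ for even $t\le H$ and $\psi(s_t)=0$ for odd $t\le H$. Take $\pi_\theta=\theta\psi(s)$ with $\theta\in[0,1]$. Each closed loop has Lipschitz constant at most $\rho+1/H=1$.

The expert plays $1$ at even times and $-\rho$ at odd times, so its $p_t$ alternates between $0$ and $1$. Thus $J(0)\le H$ and $D_2(0)=1$.

The parameter $\theta=1$ minimizes the action error at every demonstrated state. BC therefore returns it for every strictly increasing loss of that error. Its rollout error is
$$|e^{1}_\tau|=\sum_{j<\tau,\ j\text{ odd}}\rho^{\tau-j}\ge\tfrac13\lfloor\tau/2\rfloor ,$$
since $\rho^{H-1}\ge1/3$. So BC loses a factor $\Omega(H^2)$ in both $J$ and $D_2$.

### B. Influence of Backpropagation

Let $x_{t+1}=u_t\in\mathbb R^{H+1}$. For $\theta\in[-1,1]$, let $K(\theta)$ be the forward shift with weights $\theta,\theta,1,\dots,1$. The expert uses $\theta=1$ and starts at the first basis vector. Then
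$$J(\theta)=(1-\theta)^2+(H-1)(1-\theta^2)^2 .$$
For $H\ge4$ we have $J'(-1)<0<J'(-1/2)$. Gradient descent can therefore stop at a local minimum with $J>2$, although $J^\star=0$. In contrast,
$$\gamma_J(\theta)=2(\theta-1)\big[H+(H-1)\theta(\theta+1)\big]$$
is negative for all $\theta<1$, so (3) always moves toward the expert.

In the pendulum experiment of [1], dropping the dynamics gradients cost little. Update (3) differs from the variant tested there, but this example shows that dropping derivatives through time can even remove local minima.

## VI. Conclusion

For the rollout loss and the root-mean-square discrepancy, an efficient learner can make errors accumulate in quadrature, and it cannot do better in the worst case unless $\mathrm P=\mathrm{NP}$. For the mean discrepancy, the classical linear accumulation is optimal.

The upper bounds require policies that are affine in their parameters and a known metric in Assumption 1. The lower bounds concern learners that return a policy in the class, in growing state dimension. For unstructured gains we have determined the exponent of $H$ for the rollout loss, and the exact constant remains open.

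## Appendix

### A. Analysis of the Algorithm

**Lemma 1.** *If $F_\theta$ is $L$-Lipschitz, then for every window, all predictions $z$ and all $1\le T\le H$,*
$$\mathcal L(\theta,z)\le\kappa_J\sum_{\tau=1}^H|e^\theta_\tau|^2,\qquad \mathcal L_T(\theta,z)\le\kappa_{D_2}\max_{\tau\le H}|e^\theta_\tau|^2 .$$

*Proof.* Write $e_\tau=e_\tau^\theta$ and $\delta_\tau=z_\tau-z^\theta_\tau=\epsilon_\tau-e_\tau$, so that $\delta_0=0$. Then
$$w_\tau=\delta_\tau-h_\tau,\qquad h_\tau=F_\theta(z_{\tau-1})-F_\theta(z^\theta_{\tau-1}),\qquad |h_\tau|\le L|\delta_{\tau-1}|. \tag{5}$$
For any $\rho>0$ we have $2\rho\langle\epsilon_\tau,h_\tau\rangle\le\rho^2|\epsilon_\tau|^2+|h_\tau|^2$. Therefore
$$-2\rho\langle\epsilon_\tau,w_\tau\rangle\le|\rho\epsilon_\tau-\delta_\tau|^2-|\delta_\tau|^2+L^2|\delta_{\tau-1}|^2. \tag{6}$$

*First bound.* Let $\kappa=\kappa_J=c_1>1$ and $\rho=1-1/\kappa$. Multiply (6) by $c_\tau/\rho$ and sum over $\tau$. With $c_{H+1}=0$, we have $c_\tau-L^2c_{\tau+1}=1$ and $c_\tau\le\kappa$. Hence
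$$\mathcal L(\theta,z)\le\sum_{\tau=1}^H\Big(|\epsilon_\tau|^2-\frac1\rho|\delta_\tau|^2+\frac\kappa\rho|\rho\epsilon_\tau-\delta_\tau|^2\Big).$$
Since $\kappa\rho=\kappa-1$, each summand equals
$$(1+\kappa\rho)|\epsilon_\tau|^2-2\kappa\langle\epsilon_\tau,\delta_\tau\rangle+\frac{\kappa-1}\rho|\delta_\tau|^2=\kappa|\epsilon_\tau-\delta_\tau|^2=\kappa|e_\tau|^2 .$$

*Second bound.* For $T=1$ we have $w_1=\delta_1$, so $\mathcal L_1=|e_1|^2-|\delta_1|^2$. Let $T\ge2$ and $s=\sqrt{S_T}$. For $\tau<T$, multiply (6) with $\rho=1$ by $c_{T,\tau}$. The sum telescopes:
$$-2\sum_{\tau<T}c_{T,\tau}\langle\epsilon_\tau,w_\tau\rangle\le\sum_{\tau<T}c_{T,\tau}|e_\tau|^2-c_{T,T-1}|\delta_{T-1}|^2 .$$
For $\tau=T$, take $\rho=s/(1+s)$, so that $L^2/\rho=c_{T,T-1}$. Then (6) gives
$$\begin{aligned}|\epsilon_T|^2-2\langle\epsilon_T,w_T\rangle-c_{T,T-1}|\delta_{T-1}|^2&\le(1+\rho)|\epsilon_T|^2-2\langle\epsilon_T,\delta_T\rangle\\&=2\langle\epsilon_T,e_T\rangle-\frac{|\epsilon_T|^2}{1+s}\le(1+s)|e_T|^2 .\end{aligned}$$
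Add the two estimates. The coefficients of the $|e_\tau|^2$ sum to $(1+1/s)s^2+(1+s)=(1+s)^2\le\kappa_{D_2}$. ∎

**Lemma 2.** *Under Assumption 1, $D_1\le U\le\kappa_{D_1}D_1$ on $\Theta$.*

*Proof.* Let $r_\tau=|F_\theta(\bar z_{\tau-1})-\bar z_\tau|$. The triangle inequality gives
$$|e_\tau|\le r_\tau+L|e_{\tau-1}|,\qquad r_\tau\le|e_\tau|+L|e_{\tau-1}|,$$
with $e_0=0$. Iterating the first inequality gives $D_1\le U$, which is the usual compounding bound [3], [4]. The second gives
$$\sum_{\tau\le T}L^{T-\tau}r_\tau\le|e_T|+2\sum_{\tau=1}^{T-1}L^{T-\tau}|e_\tau|\le\kappa_{D_1}\max_\tau|e_\tau| .\qquad∎$$

*Proof of Theorem 1.* At the pair $(\theta,z^\theta)$, all $w_\tau$ vanish and $\epsilon_\tau=e^\theta_\tau$. Since $\mathcal L$ is affine in its first argument,
$$J(\theta)+\gamma_J(\theta)^\top(\theta'-\theta)=\hat{\mathbb E}\,\mathcal L(\theta',z^\theta)\le\kappa_JJ(\theta'),$$
by Lemma 1 applied to $\theta'$. The same argument with the maximizing $T$ in each window proves (4) for $D_2$. For $D_1$, Lemma 2 and convexity bound the left side of (4) by $U(\theta')\le\kappa_{D_1}D_1(\theta')$.

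Let $\theta^\star$ minimize $C$. By (4),
$$C(\theta)\le\kappa_CC^\star+\gamma_C(\theta)^\top(\theta-\theta^\star). \tag{7}$$

(a) At a fixed point of (3), the last term in (7) is nonpositive.

(b) As in [12], nonexpansiveness of the projection gives
$$2\eta\,\gamma_C(\theta_i)^\top(\theta_i-\theta^\star)\le\|\theta_i-\theta^\star\|^2-\|\theta_{i+1}-\theta^\star\|^2+\eta^2\bar\gamma^2 .$$
Sum over $i$ and use (7). For i.i.d. windows, apply (4) to the window drawn at step $i$, with $\theta'$ a population minimizer. Then take expectations, using that this window is independent of $\theta_i$.

(c) Start from a ball of radius $\Delta$ centered in $\Theta$. At a center outside $\Theta$, cut with a separating hyperplane. At a center $\theta_i\in\Theta$, keep the half-space $\gamma_C(\theta_i)^\top(\theta-\theta_i)\le0$. If $\gamma_C(\theta_i)=0$, stop and use (7).

Let $t=\min\{1,\beta/(\bar\gamma\Delta)\}$. The set $\theta^\star+t(\Theta-\theta^\star)$ lies in $\Theta$ and contains a ball of radius $tr$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$ [13]. Within the stated number of steps, some point $\theta'$ of this set is therefore cut off, necessarily at a center $\theta_i\in\Theta$. Then
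$$\gamma_C(\theta_i)^\top(\theta_i-\theta^\star)\le\gamma_C(\theta_i)^\top(\theta'-\theta^\star)\le t\bar\gamma\Delta\le\beta .$$
By (7), the feasible center of least cost satisfies the claim. ∎

### B. Hardness at the Exact Thresholds

We use the hardness of Label Cover [14], [15]. An instance is a bipartite graph with a map $p_e:\Sigma\to\Sigma$ on each edge $e=(i,j)$. A labeling $l$ of the vertices satisfies $e$ if $p_e(l_i)=l_j$. For every $\beta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the following cases:

- some labeling satisfies all edges;
- no labeling satisfies more than a $\beta$ fraction of the edges.

Encoding such games in nonconvex programs over polytopes is a known technique [16].

A *gadget* consists of an integer $k\ge2$, targets $\bar\zeta_1,\dots,\bar\zeta_H$, and a recursion
$$\zeta_0=0,\qquad\zeta_\tau=M_\tau(a)\zeta_{\tau-1}+b_\tau(a),\qquad a\in[0,1],$$
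where $M_\tau$ and $b_\tau$ are affine in $a$ and $\|M_\tau(a)\|\le L$. Let $\phi(a)$ be the single-window cost $C$ of the errors $\zeta_\tau-\bar\zeta_\tau$. We require $c=(1-1/k)\phi(0)+\phi(1)/k$ to be positive, and call $\phi(1/k)/c$ the *gap*.

**Lemma 3.** *If some gadget has gap greater than $\kappa$, the conclusion of Theorem 2 holds.*

*Proof.* The gap is continuous in the coefficients. After shrinking the $M_\tau$ slightly and rounding, we may assume that all coefficients are rational and $\|M_\tau(a)\|\le L'$ for a rational $L'\in(0,L)$.

*Step 1: a time-invariant linear realization.* Use a state space with $H+1$ orthogonal layers, each holding a pair $(\zeta,\omega)$ with $\omega$ scalar. Put $\omega_\tau=\omega_0L'^\tau$. Let $K_0(a)$ annihilate layer $H$ and map $(\zeta,\omega)$ in layer $\tau-1$ to
$$\big(M_\tau(a)\zeta+b_\tau(a)\,\omega/\omega_{\tau-1},\ L'\omega\big)$$
in layer $\tau$. This matrix is affine in $a$. For a large integer $\omega_0$,
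$$\|K_0(a)\|\le L'+\max_\tau\|b_\tau(a)\|/\omega_{\tau-1}\le L .$$
Let $y_\tau$ be $(\bar\zeta_\tau,\omega_\tau)$ placed in layer $\tau$, with $\bar\zeta_0=0$, and let $v_\tau=y_{\tau+1}$. The cost of $K_0(a)$ on this window is $\phi(a)$.

*Step 2: the reduction.* Given a Label Cover instance, let $\Theta$ consist of all families $\mu=(\mu_i)$ of probability vectors on $\Sigma$, one per vertex, such that $\mu_j$ is the image of $\mu_i$ under $p_e$ for every edge $e=(i,j)$. This is a polytope. If linear programming shows that it is empty, the instance is not satisfiable, and we output the single gain $K_0(1/k)$ with its window.

Otherwise, take one copy of the state space and window of Step 1 for each edge $e=(i,j)$ and each map $\chi:\Sigma\to\{1,\dots,k\}$. Let $K(\mu)$ be block diagonal with blocks
$$K_0(a_{e,\chi}),\qquad a_{e,\chi}=\mu_j\big(\chi^{-1}(1)\big).$$
Then $K$ is affine and $\|K(\mu)\|\le L$. The instance has polynomial size because $k$ and $\Sigma$ are fixed. Its cost is $C(\mu)=\mathbb E_{e,\chi}\,\phi(a_{e,\chi})$, with $e$ and $\chi$ uniform.

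*Step 3: the two cases.* If a labeling satisfies all edges, its point masses lie in $\Theta$. Each $a_{e,\chi}$ is then $0$ or $1$, and equals $1$ with probability $1/k$. Hence $C^\star\le c$.

Suppose no labeling satisfies more than a $\beta$ fraction, and let $\mu\in\Theta$. Independent labels drawn from the $\mu_i$ satisfy $e=(i,j)$ with probability $\|\mu_j\|^2$, so $\mathbb E_e\|\mu_j\|^2\le\beta$. For fixed $e$, the variable $a_{e,\chi}$ is a weighted sum of independent Bernoulli variables, with mean $1/k$ and variance at most $\|\mu_j\|^2$. Thus $\mathbb E|a_{e,\chi}-1/k|\le\sqrt\beta$.

The function $\phi$ is Lipschitz on $[0,1]$, with a constant $\Lambda$ that depends only on the gadget. Therefore $C(\mu)\ge\phi(1/k)-\Lambda\sqrt\beta$, which exceeds $\kappa c$ when $\beta$ is small enough. ∎

*Proof of Theorem 2.* By Lemma 3, it suffices to give gadgets whose gaps reach or approach $\kappa_C$. Write $\sigma=2a-1$ and $S=S_H$.

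*Cost $J$.* Take $k=2$ and the scalar recursion
$$\zeta_1=\sigma,\qquad\zeta_2=L\sigma\zeta_1,\qquad\zeta_\tau=L\zeta_{\tau-1}\quad(\tau\ge3).$$
The targets are $\bar\zeta_1=0$ and $\bar\zeta_\tau=(1+1/S)L^{\tau-1}$ for $\tau\ge2$. Then
$$\phi=\sigma^2+S(1+1/S-\sigma^2)^2 .$$
Hence $c=1+1/S$ and $\phi(1/2)=S(1+1/S)^2$. The gap is $1+S=\kappa_J$.

*Cost $D_2$.* Take $k=2$ and put $s_\tau=\sqrt{S_\tau}$, so that $s_1=0$ and $s_\tau=L\sqrt{1+s_{\tau-1}^2}$. Let $\zeta_\tau=(p_\tau,q_\tau)$, where $q_\tau=\sigma$ for $1\le\tau<H$, $q_H=0$, $p_1=0$ and
$$p_\tau=L\,\frac{s_{\tau-1}p_{\tau-1}+\sigma q_{\tau-1}}{\sqrt{1+s_{\tau-1}^2}}\qquad(\tau\ge2).$$
Each $M_\tau$ has at most one nonzero row, of norm at most $L$. By induction, $p_\tau=\sigma^2s_\tau$.

Choose the targets $(s_\tau,0)$ for $\tau<H$ and $(s_H+1,0)$ for $\tau=H$. At $\sigma=\pm1$ every error has norm $1$, so $c=1$. At $\sigma=0$ the largest error is $1+s_H$. The gap is $\kappa_{D_2}$.

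*Cost $D_1$.* Take zero targets and
$$\zeta_1=ka,\qquad\zeta_\tau=L(1-2a)\zeta_{\tau-1}+k(1+L)a\quad(\tau\ge2).$$
At $a=0$ the trajectory vanishes, and at $a=1$ it equals $k$ for all $\tau\ge1$. Thus $c=1$. At $a=1/k$, as $k\to\infty$, the recursion tends to $\zeta_1=1$ and $\zeta_\tau=L\zeta_{\tau-1}+1+L$. Its final value is $1+2\sum_{j=1}^{H-1}L^j=\kappa_{D_1}$, so the gap exceeds $\kappa$ for large $k$. ∎

*Proof of Corollary 1.* By (5), $|\delta_\tau|\le\sum_{j\le\tau}L^{\tau-j}|w_j|$. Young's convolution inequality gives $\sum_\tau|\delta_\tau|^2\le\Gamma^2\sum_\tau|w_\tau|^2$. Since $e_\tau=\epsilon_\tau-\delta_\tau$, the triangle and Cauchy–Schwarz inequalities give
$$J(\theta)\le(1+\Gamma^2/\lambda)\,V(\theta,G)\qquad\text{for all }G .$$
The choice $G_\tau=(A+BK)^\tau$ shows that $\min V\le J^\star$. An $\alpha$-approximate minimizer of $V$ therefore achieves factor $\alpha(1+\Gamma^2/\lambda)$ for $J$. The first claim is the case $\alpha=1$, and the second follows from Theorem 2. ∎

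### C. Hardness for Unstructured Feedback

*Proof of Theorem 3.* We reduce from positive 1-in-3 SAT, which is NP-complete [17]. An instance is a matrix $W\in\{0,1\}^{m\times n}$ with three ones in each row and no zero column. The question is whether $W\sigma=-\mathbf 1$ for some $\sigma\in\{\pm1\}^n$.

*Preliminaries.* Let $k_i=i+2ni^2$ and $\ell=2k_n+1$. For $i\ne j$, the differences $k_i-k_j$ are nonzero and smaller than $\ell/2$ in absolute value. They are also distinct: the residue modulo $2n$ determines $i-j$, and the difference then determines $i+j$.

We also need an integer matrix $Y$ of polynomial size with $W^\top W+Y^\top Y=3m^2I$. For each clause, include the three pairwise differences of its variables as rows of $Y$. The identity
$$(a+b+c)^2+(a-b)^2+(a-c)^2+(b-c)^2=3(a^2+b^2+c^2)$$
makes $W^\top W+Y^\top Y$ diagonal, with integer entries at most $3m$. Add unit coordinate rows until every diagonal entry is $3m^2$.

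*The plant.* The state consists of the following delay lines:

- $n$ *main lines*, each with $\ell$ scalar cells;
- a *spill line* with $3\ell$ vector cells;
- a *record* with $H\ge4\ell$ cells in $\mathbb R^m$.

Let $h\in\mathbb R^n$ collect the content of cell $k_i$ of main line $i$, for each $i$. The matrix $A$ shifts every line forward by one cell and discards the last cells, except that it splits $h$ into three parts. The vector $h/2$ continues along the main lines, $Wh/(2m)$ enters the record, and $Yh/(2m)$ enters the spill line. The matrix $B$ writes the $i$-th input into the first cell of main line $i$.

The split preserves the norm of $h$. Thus $A^\top A=I-\Pi$, where $\Pi$ projects onto the last cells. Also $B^\top A=0$ and $B^\top B=I$. Consequently
$$\|A+BK\|\le1\iff K^\top K\preceq\Pi\iff K=K\Pi\ \text{ and }\ \|K\|\le1 .$$
Let $Z\in\mathbb R^{n\times n}$ be the block of $K$ that reads the last cells of the main lines.

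Start with $h_0=\mathbf 1$ and all other cells zero. A signal travels from cell $k_j$ of line $j$ to cell $k_i$ of line $i$ in $\ell+k_i-k_j$ steps, and is multiplied by $Z_{ij}/2$. Summing over paths gives
$$(h_t)_i=\sum_{(q,j):\ q\ge0,\ q\ell+k_i-k_j=t}2^{-q}(Z^q)_{ij}. \tag{8}$$
The last cells of the spill line and the record are zero before time $3\ell$. So (8) holds for $t\le2\ell$ for every admissible $K$, and for all $t$ if $Z$ is the only nonzero block of $K$.

*The data.* Let $o_{q\ell}=3\cdot2^{-q}\mathbf 1$ for even $q$ and $o_{q\ell}=-2^{-q}\mathbf 1$ for odd $q$. Let $o_t=0$ when $\ell\nmid t$. The window starts at the initial state above. For $\tau\ge1$, $y_\tau$ is zero outside the record, and its record holds what it would if it received $o_t/(2m)$ at each time $t$. The recorded inputs are irrelevant because $R=0$. The record contributes
$$\frac1{4m^2}\sum_{t<H}(H-t)\,\|Wh_t-o_t\|^2 \tag{9}$$
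to $J$.

*Satisfiable instances.* Take $Z=\operatorname{diag}(\sigma)$ for a solution $\sigma$, and set the other blocks of $K$ to zero. By (8), $Wh_t=o_t$ for all $t$, so (9) vanishes.

During the times $(q-1)\ell<\tau\le q\ell$, each main line holds one entry of magnitude $2^{-q}$. The main lines therefore contribute at most $n\ell/3$. The spill line contributes at most $3\ell\cdot\frac34\sum_t\|h_t\|^2\le3n\ell$. Hence $J^\star\le4n\ell$.

*Unsatisfiable instances.* Let $\delta=1/(100n)$. Suppose that an admissible $K$ has $\|Wh_t-o_t\|\le\delta$ for all $t\le2\ell$. We apply (8) at three kinds of times.

- At $t=\ell+k_i-k_j$ with $i\ne j$, entry $i$ of $h_t$ is $Z_{ij}/2$ and the other entries vanish. Since column $i$ of $W$ is nonzero, $|Z_{ij}|\le2\delta$.
- At $t=2\ell$, the entries $(Z^2)_{ii}$ sum to at least $3-4\delta$ over each clause. Each is at most $1$, so each is at least $1-4\delta$. Hence $Z_{ii}^2\ge1-4\delta-4n\delta^2$, and $0.9\le|Z_{ii}|\le1$.
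- At $t=\ell$, the entries $Z_{ii}$ sum to within $2\delta$ of $-1$ over each clause.

For $\sigma_i=\operatorname{sign}Z_{ii}$, every entry of the integer vector $W\sigma+\mathbf 1$ then has absolute value at most $0.3+2\delta<1$. So $\sigma$ is a solution, which is a contradiction. By (9),
$$J^\star\ge\frac{(H-2\ell)\delta^2}{4m^2}\ge\frac{H\delta^2}{8m^2}.$$

The ratio between the two cases is at least $H/M$, where $M=32n\ell m^2/\delta^2$ is polynomial in $n$ and $m$. Choose $H=M^{\lceil1/\beta\rceil+1}$. The instance has polynomial size, and the ratio exceeds $H^{1-\beta}$. ∎
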